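\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\title{Removing Spurious Features by Domain-wise Adversarial Training:\\ Exact Rates and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers that rely on spurious features can fail on Out-of-Distribution (OOD) data. One proposed remedy is Adversarial Training (AT) with a single perturbation per training domain, as in the MAT and LDAT methods of Wang et al.\ (2022). Their theorem gives a lower bound of order $1/\ln t$ on the ratio between the spurious and invariant outputs of a linear classifier. It leaves open whether these methods actually reduce the ratio. We determine its asymptotics for any number of domains and any feature dimensions. With one domain, we find the exact coefficient of $1/\ln t$, which equals that of sample-wise AT. With several domains, we identify a sharp threshold, given by a linear program in the domain means of the spurious features. Above the threshold the ratio is $\Theta(1/\ln t)$. Below it, provided the means span the spurious space, gradient flow makes the spurious weights exactly zero in finite time, and gradient descent reduces the ratio to $O(1/(t\ln t))$. On the same data, ordinary training and sample-wise $\ell_q$ AT with $q<\infty$ generically remain at $\Theta(1/\ln t)$. We also show that the removal time is $\exp((c+o(1))/\epsilon)$ for a small perturbation radius $\epsilon$, with an explicit constant $c$.
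\end{abstract}

\section{Introduction}

A feature such as an image background may predict the label during training and stop doing so at test time. Nagarajan et al.\ \citep{nagarajan} showed that Empirical Risk Minimization (ERM) is slow to discard such a feature, even when the invariant features separate the data and the max-margin classifier ignores the background. After training time $t$, the spurious output of a linear classifier is still a fraction $\Theta(1/\ln t)$ of its invariant output.

Wang et al.\ \citep{wang} proposed to address this with Adversarial Training (AT) in which all samples of a domain share a perturbation. Their method MAT uses a convex combination of perturbations, and their method LDAT uses a low-rank perturbation. Their main result, Theorem 4.1 of \citep{wang}, is a lower bound on the same fraction, with a coefficient that need not increase with the strength of the spurious correlation.

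A smaller lower bound, however, does not imply a smaller fraction. The bound also does not describe the effect of the division into domains, which is what distinguishes these methods from sample-wise AT. We show that this division decides the outcome. Two divisions of the same dataset can give a spurious weight that converges to the ERM value in one case and vanishes in finite time in the other. Our contributions are as follows.
\begin{itemize}
\item We replace the lower bound by exact asymptotics. The spurious weights approach the minimizers of an explicit convex function (Theorem~\ref{thm:limit}). For a single perturbation in the setting of \citep{wang}, this gives the leading constant in closed form (Corollary~\ref{cor:single}).
\item We find a sharp threshold for the removal of spurious features (Theorem~\ref{thm:threshold}). Below it, the rate $1/\ln t$ improves to exact removal in finite time for gradient flow and to $O(1/(t\ln t))$ for gradient descent. The latter result includes the logistic loss with any constant step size.
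\item We compute the leading term of the logarithm of the removal time for small radii (Theorem~\ref{thm:time}). The formula shows how the radius and the rank of the perturbation affect training.
\end{itemize}

\section{Related Work}

\textbf{AT and Spurious Features.} The closest results are those of \citep{nagarajan,wang}, whose model and measure of reliance we adopt. Training against a universal perturbation was studied in \citep{shafahi}. Xin et al.\ \citep{xin} relate a linearization of domain-wise AT to the penalty of invariant risk minimization \citep{irm}, and give experimental evidence that it removes backgrounds. Theorem~\ref{thm:threshold} gives a precise form to this intuition, which also motivates \citep{wang}. For sample-wise perturbations, \citep{moayeri,wpw} study when reliance on spurious features increases or decreases. Our analysis turns domain-wise AT into a worst-class objective within each domain, which resembles group distributionally robust optimization \citep{sagawa}.

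\textbf{Implicit Bias.} Gradient descent on separable data converges in direction to the max-margin classifier \citep{soudry,jt19}. For ERM, \citep{soudry} also identifies the bounded residual under a spanning condition on the support vectors. Sample-wise AT was analyzed in \citep{charles,li}. Feng and Paudice \citep{feng} recently proved a tight directional rate $O(\ln\ln t/\ln t)$ for sample-wise $\ell_\infty$ AT with the logistic loss and any constant step size. These results do not identify the spurious weights under shared perturbations. We borrow the logarithm of the loss, the rescaling of time and the use of moving comparison points from this literature \citep{jt19,jt21,feng}. Our estimate for the invariant weights is of a standard type and serves to normalize the ratio.

\textbf{Nonsmooth Dynamics.} For smooth convex functions that are unbounded below, the gradient along the flow converges to the minimum-norm point of the closure of the gradient set \citep{hirai}. Near a nondegenerate critical point, subgradient curves reach an active manifold in finite time \citep{lewis}, whereas discrete iterates typically oscillate around it \citep{bolte}. We prove an identification result for trajectories that diverge, with no smoothness assumption on the perturbation set. Our discrete argument builds a nearby point of nearly minimal slope over geometrically decreasing scales, in the spirit of \citep{allenzhu}.

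\section{Weakness of the Existing Guarantee}

\subsection{Preliminaries}

\textbf{OOD Task.} The training set $\cS$ is a finitely supported distribution of triples $(e,x,y)$. The domain $e\in\{1,\dots,m\}$ has probability $\pi_e>0$, both labels $y=\pm1$ occur, and $x=(x_{inv},x_{sp})\in\R^{d_{inv}}\times\R^{d_{sp}}$. We assume:
\begin{itemize}
\item[(A1)] Given $y$, the feature $x_{inv}$ is independent of $(e,x_{sp})$.
\item[(A2)] For each $y$, the origin is interior to the convex hull of the values of $x_{sp}$ in class $y$.
\end{itemize}
The classifier is $w\cdot x$, where $w=(w_{inv},w_{sp})$, also written $(u,v)$. Unmarked norms are Euclidean. Let $\beta=\max_{\cS}\|x_{sp}\|$. For a fixed training point $x$, the reliance on spurious features is
\[
\cR(t)=\frac{\beta\,\|w_{sp}(t)\|}{|w_{inv}(t)\cdot x_{inv}|}.
\]

\textbf{Domain-wise AT.} Fix $\epsilon>0$ and $1\le q<\infty$. For MAT, the set $\Delta$ of feasible perturbations is the $\ell_q$ ball of radius $\epsilon$, because this ball is closed under convex combinations. For LDAT, $\Delta$ consists of the elements of this ball with rank at most $l\ge1$ in each channel. For LDAT we assume that the invariant coordinates of each channel form a submatrix, possibly empty or full, such as an object in a bounding box. In both cases $\Delta$ is compact, $\Delta=-\Delta$, and $\delta\in\Delta$ implies $(\delta_{inv},0)\in\Delta$. Thus
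\[
h(w)=\max_{\delta\in\Delta}\delta\cdot w
\]
is a norm with $h(u,v)\ge h(u,0)$. The objective with loss $\ell$ is
\begin{equation}\label{eq:objective}
L_\ell(w)=\max_{\delta_1,\dots,\delta_m\in\Delta}\ \E\,\ell\big(y\,w\cdot(x+\delta_e)\big).
\end{equation}
We write $L$ for $L_\ell$ with $\ell(z)=\e^{-z}$. Sample-wise AT moves the maximum inside the expectation, and ERM takes $\Delta=\{0\}$.

Let $K=\conv\{y(x+\delta):(x,y)\in\cS,\ \delta\in\Delta\}$, and let $\bar w$ be its point of minimum norm. We assume that the perturbed data are separable:
\begin{itemize}
\item[(A3)] The robust margin $\gamma=\|\bar w\|$ is positive.
\end{itemize}
Assumptions (A1) and (A2) imply $\bar w=(\bar u,0)$, as shown in Appendix~\ref{app:limit}. Put $\hat u=\bar u/\gamma$. If the clean margin $\gamma_0$ is positive, (A3) holds for all small $\epsilon$. For MAT with $q=2$, it holds exactly when $\epsilon<\gamma_0$. In that case $\gamma=\gamma_0-\epsilon$ and $\hat u$ is the clean max-margin direction.

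\textbf{Training.} We start from $w=0$ and consider two schemes.
\begin{itemize}
\item \emph{Gradient flow} is $\dot w\in-\partial L(w)$. This is the infinitesimal learning rate setting of \citep{wang}.
\item \emph{Gradient descent} chooses any maximizer in \eqref{eq:objective} at each iteration and takes a gradient step of constant size $\eta$ on the perturbed data. The loss is either logistic, $\ell(z)=\ln(1+\e^{-z})$, with any $\eta>0$, or exponential, with $\eta$ at most the constant $\eta_*>0$ given in Appendix~\ref{app:limit}.
\end{itemize}
As in the theorem of \citep{wang}, the inner maximization is exact.

\subsection{What the Lower Bound Leaves Open}\label{sec:old}

In Theorem 4.1 of \citep{wang}, $x_{sp}\in\{\pm\beta\}$, the product $yx_{sp}$ is independent of $(x_{inv},y)$, and $\Pr[yx_{sp}>0]=p\in[1/2,1)$. The theorem states a lower bound on the ratio of the form $\Omega(C(p,\delta)/\ln t)$. Its coefficient depends on the optimal perturbation $\delta$, which the calculation holds fixed in time and takes to be the same for the majority and minority groups. There is no upper bound. Three questions therefore remain: what the actual rate is, when it improves on ERM and sample-wise AT, and how it depends on the radius and the rank.

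\section{The Proposed Analysis of Domain-wise AT}

\subsection{The Exact Rate}

\textbf{Notations.} The balance of the two classes among the support vectors is described by
\[
\hat K=\conv\{(y,\ y(x_{inv}+\delta_{inv})):(x,y)\in\cS,\ \delta\in\Delta\},\qquad
J=\{n:(n,\bar u)\in\hat K\}.
\]
The set $J$ is a nonempty compact subinterval of $[-1,1]$. Two cases are of particular interest.
\begin{itemize}
\item The data are \emph{regular} if $J$ is a single point $\nu$. For every $\Delta$, this holds for Lebesgue-almost every placement of the invariant points that satisfies (A3); see Appendix~\ref{app:limit}. For MAT with $q=2$, $\nu$ is the mean label under the normalized dual weights of the clean max-margin problem.
\item The data are \emph{symmetric} if $(x_{inv},y)$ and $(-x_{inv},-y)$ have the same distribution. An example is $x_{inv}=y$ with balanced labels. Here $J=[-1,1]$, and we set $\nu=0$.
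\end{itemize}
By (A1), class $y$ of domain $e$ contributes $I_y(u)G_{e,y}(v)$ to the clean exponential loss, where
\[
I_y(u)=\Pr[y]\ \E[\e^{-yu\cdot x_{inv}}\mid y],\qquad
G_{e,y}(v)=\Pr[e\mid y]\ \E[\e^{-yv\cdot x_{sp}}\mid e,y].
\]
An empty cell has $G_{e,y}=0$. For $a\in\R$ and $n\in[-1,1]$, define
\begin{align}
H(a,v)&=\ln\sum_e\max_{y=\pm1}\e^{ya}G_{e,y}(v),&
\Gamma(n,v)&=\inf_{a}\,[H(a,v)-na],\label{eq:H}\\
f_n(u)&=h(u,0)+\bar u\cdot u+\sum_y\tfrac{1+ny}{2}\ln I_y(u),&
\psi(v)&=\max_{n\in J}\,\big[\Gamma(n,v)+\inf_u f_n(u)\big].\label{eq:psi}
\end{align}

\begin{theorem}\label{thm:limit}
Assume (A1)--(A3), and train with MAT or LDAT by gradient flow or gradient descent.
\begin{enumerate}
\item[(i)] The function $\psi$ is convex, its set $V$ of minimizers is nonempty and compact, and
\[
w_{inv}(t)=\frac{\ln t}{\gamma}\,\hat u+O(\sqrt{\ln t}),\qquad \dist(w_{sp}(t),V)\to0.
\]
\item[(ii)] Up to an additive constant, $\psi=\Gamma(\nu,\cdot)$ for regular data and $\psi=H(0,\cdot)$ for symmetric data.
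\item[(iii)] If $x_{sp}$ has nonsingular covariance in each nonempty cell $(e,y)$, then $V$ is a single point. Whenever $V=\{v^*\}$,
\[
\lim_{t\to\infty}\cR(t)\ln t=\frac{\gamma\beta\|v^*\|}{|\hat u\cdot x_{inv}|}.
\]
\end{enumerate}
The same statements hold for ERM and sample-wise AT with $\max_y$ replaced by $\sum_y$ in \eqref{eq:H}.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. We first apply the theorem to a single shared perturbation.

\begin{corollary}\label{cor:single}
In the setting of Section~\ref{sec:old}, with one domain and under (A3),
\begin{equation}\label{eq:single}
w_{sp}(t)\to\frac1{2\beta}\ln\frac p{1-p},\qquad
\cR(t)\ln t\to\frac{\gamma}{2|\hat u\cdot x_{inv}|}\ln\frac p{1-p}.
\end{equation}
This holds for MAT, LDAT, sample-wise AT and ERM, each with its own $\gamma$ and $\hat u$.
\end{corollary}

\begin{proof}
Both functions $G_{1,y}$ equal $Q_p(v):=p\e^{-\beta v}+(1-p)\e^{\beta v}$. Hence $\psi-\ln Q_p$ is constant, and the unique minimizer of $Q_p$ is the stated limit.
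\end{proof}

\textbf{Remark.} The actual coefficient in \eqref{eq:single} is strictly increasing in $p$. Thus the non-monotonicity of the lower bound in \citep{wang} does not carry over to the asymptotic ratio. For $q=2$, MAT with one domain improves on ERM by exactly the factor $1-\epsilon/\gamma_0$, and so does sample-wise AT.

\subsection{A Sharp Threshold for Removing Spurious Features}

We now consider domains that differ only in their spurious features:
\begin{itemize}
\item[(A4)] The label $y$ is independent of the domain $e$.
\end{itemize}
Together with (A1), this gives the identical invariant distribution required in the easy-to-learn tasks of \citep{nagarajan}. Define the \emph{spurious signal} and the \emph{background} of domain $e$ by
\[
\mu=\tfrac12\sum_y y\,\E[x_{sp}\mid y],\qquad b_e=\tfrac12\sum_y\E[x_{sp}\mid e,y],
\]
and put $\bar b=\sum_e\pi_eb_e$. The threshold parameter is the value of a linear program:
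\begin{equation}\label{eq:theta}
\theta=\min\Big\{\|s\|_\infty:\ s\in\R^m,\quad \mu+\sum_e\pi_es_eb_e=0,\quad \sum_e\pi_es_e\in J\Big\},
\end{equation}
with $\theta=\infty$ if it is infeasible. We say that the backgrounds \emph{span} if the vectors $(1,b_e)$ span $\R^{1+d_{sp}}$ in the regular case, or if the $b_e$ span $\R^{d_{sp}}$ in the symmetric case.

\begin{theorem}\label{thm:threshold}
Assume (A1)--(A4), and let the data be regular or symmetric. Train with MAT or LDAT by either scheme.
\begin{enumerate}
\item[(i)] If $\theta>1$, then $\cR(t)=\Theta(1/\ln t)$.
\item[(ii)] If $\theta\le1$, then $0\in V$. In particular, $\cR(t)=o(1/\ln t)$ if $V$ is a single point.
\item[(iii)] Suppose that $\theta<1$ and the backgrounds span. Under gradient flow there is a finite $T$ such that
\[
w_{sp}(t)=0\quad\text{for all }t\ge T.
\]
Under gradient descent,
\[
\|w_{sp}(t)\|=O(1/t),\qquad \cR(t)=O\big(1/(t\ln t)\big).
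\]
\end{enumerate}
In contrast, on data that are regular or symmetric for their respective sets $\Delta$, ERM and sample-wise AT have $\cR(t)=\Theta(1/\ln t)$ whenever $\mu+\nu\bar b\ne0$.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}, where we also show that the order $1/t$ cannot be improved in general. The mechanism is as follows. A shared perturbation moves all scores in a domain in the same direction, so it attacks whichever class has the larger loss. In effect, it gives the classes weights $(1\pm s_e)/2$, which changes the spurious signal to $\mu+\sum_e\pi_es_eb_e$. If the signal can be cancelled with $\|s\|_\infty<1$, the objective eventually has a kink at $w_{sp}=0$ that holds the flow there. The last constraint in \eqref{eq:theta} is the class balance needed for the invariant weights to keep moving along $\hat u$.

\textbf{Remark.} The hypotheses of (iii) persist under small changes of $\mu$ and the $b_e$, whereas the baselines need the equality $\mu+\nu\bar b=0$. Spanning requires at least $d_{sp}+1$ domains for regular data and $d_{sp}$ for symmetric data. If it fails, then $\theta=\infty$ for all $\mu$ outside a proper affine subspace.

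\subsection{The Effect of the Radius and the Rank}

Write $\Delta=\epsilon\Delta_1$ and $h=\epsilon h_1$. A subscript $0$ denotes a quantity computed with $\Delta=\{0\}$. Let $T_\epsilon$ be the first time after which $w_{sp}$ remains zero under gradient flow.

\begin{theorem}\label{thm:time}
Assume (A1), (A2), (A4) and $\gamma_0>0$. Suppose that the clean data are regular or symmetric, the backgrounds span, $\theta_0<1$, and $\mu+\nu_0\bar b\ne0$. For MAT and LDAT, $T_\epsilon$ is finite for all small $\epsilon$, and
\[
\lim_{\epsilon\downarrow0}\ \epsilon\ln T_\epsilon=\frac{\gamma_0\artanh\theta_0}{h_1(\hat u_0,0)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:time}. The last hypothesis says that ERM retains a nonzero spurious weight.

\textbf{Remark.} An arbitrarily small radius suffices for removal, but the time is exponential in $1/\epsilon$. For $q=2$, the denominator equals $1$ for MAT, however many perturbations are combined. For LDAT it is the norm of the best channel-wise rank-$l$ approximation of $(\hat u_0,0)$. At a fixed small radius, lowering the rank therefore cannot shorten the removal time to leading order. It costs nothing to this order if the invariant classifier already has rank at most $l$.

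\section{Examples}

Let $x_{inv}=y$, with balanced labels and $0<\epsilon<1$. The data are symmetric and $\gamma=1-\epsilon$. Let $1/2<p<1$.

\textbf{Grass and Desert Domains.} In the illustrative task of \citep{wang}, the domain is the value of $x_{sp}\in\{\pm\beta\}$. Assumption (A4) fails, but Theorem~\ref{thm:limit} applies with
\[
H(0,v)=\ln\big(2\max\{p\e^{-\beta v},(1-p)\e^{\beta v}\}\big).
\]
Its minimizer is again given by \eqref{eq:single}. This division leaves the limiting spurious weight of ERM unchanged.

\textbf{Another Division of the Same Data.} Take two equally likely domains with balanced labels and
\[
\Pr[x_{sp}=\beta\mid e,y]=\tfrac12+y(p-\tfrac12)\pm r,\qquad 0<r\le1-p,
\]
where the sign depends on the domain. The pooled data are the same as before. Now $\mu=(2p-1)\beta$, $b_e=\pm2r\beta$ and $\theta=(2p-1)/(2r)$. Also $\e^{H(0,v)}$ equals $Q_{p-r}(v)$ for $v\ge0$ and $Q_{p+r}(v)$ for $v\le0$. Therefore
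\[
\cR(t)\ln t\to\frac{1-\epsilon}{2}\max\Big\{0,\ \ln\frac{p-r}{1-p+r}\Big\}.
\]
For $p<\frac12+r$, the flow has $\cR(t)=0$ after a finite time. Consequently, once domains have separate perturbations, the hypotheses of Section~\ref{sec:old} on the pooled data cannot imply any positive lower bound.

\textbf{Arbitrarily Strong Correlation.} Let $x_{sp}=y\xi\pm b$ in two equally likely balanced domains, where $\xi$ is an independent sign with $\Pr[\xi=1]=p$. Then $\theta=(2p-1)/b$. If $b\ge1$, the MAT and LDAT flows remove the spurious feature in finite time for every $p<1$. ERM and sample-wise AT remain at $\Theta(1/\ln t)$.

\section{Conclusion}

We determined the asymptotic reliance of MAT and LDAT on spurious features in the linear model used to motivate them. A single shared perturbation improves on ERM by at most a constant factor in the original task. Separate perturbations remove the spurious features when the domain backgrounds can cancel the spurious signal with room to spare, and \eqref{eq:theta} gives the threshold. Like the original theorem, our results use a linear classifier, conditional independence on the training set and exact inner maximization. They do not cover deep networks or the one-step ascent used in the implementations of \citep{wang}.

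\appendix

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

The standard results that we use are stated in Appendix~\ref{app:cited}. Put
\[
F=\ln L,\qquad \Psi(w)=F(w)+\bar w\cdot w,\qquad \Psi_*=\inf\Psi.
\]
Let $R=\max_{g\in K}\|g\|$, and let $\e^{-B}$ be the smallest probability of an atom of $\cS$. We show that training minimizes $\Psi$, and then that $\inf_u\Psi(u,v)=\psi(v)$. The first three steps apply without change to ERM and sample-wise AT.

\textbf{Basic properties of $\Psi$.} By (A1), every invariant value of a class occurs together with every spurious value of that class. Since $\Delta$ is closed under deleting spurious coordinates, (A2) gives $\varrho>0$ such that
\[
(g_{inv},\xi)\in K\quad\text{whenever }g\in K\text{ and }\|\xi\|\le\varrho.
\]
In particular, $\bar w=(\bar u,0)$. Minimality of $\bar w$ gives
\begin{equation}\label{eq:proj}
g\cdot\bar w\ge\gamma^2,\qquad \|g-\bar w\|^2\le\|g\|^2-\gamma^2\qquad(g\in K).
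\end{equation}
The function $F$ is a maximum of log-sum-exp functions. It is convex, and Danskin's theorem gives $-\partial F(w)\subseteq K$. Hence $F$ and $\Psi$ are $R$-Lipschitz, and $\Psi$ is nonincreasing in the direction $\bar w$. Also $\Psi(0)=0$. Keeping just one atom in \eqref{eq:objective} gives $F(w)\ge-B+\max_{g\in K}(-g\cdot w)$. Therefore
\begin{equation}\label{eq:coercive}
\Psi(u,v)\ge-B+\varrho\|v\|.
\end{equation}

\textbf{Convergence of gradient flow.} Let $\Phi_\tau$ be the subgradient flow of $F$, and let $\sigma(w)=\dist(0,\partial F(w))\ge\gamma$. Along any trajectory, with velocity $g\in K$, we have almost everywhere
\[
-\frac{d\Psi}{d\tau}=\|g\|^2-\bar w\cdot g\ge\frac{\sigma^2-\gamma^2}{2}\ge0.
\]
Since $\sigma$ is nonincreasing along the flow,
\begin{equation}\label{eq:slope}
\sigma(\Phi_\tau w)^2\le\gamma^2+\frac{2(\Psi(w)-\Psi_*)}{\tau}.
\end{equation}
Because $\partial L=L\,\partial F$, the training trajectory is $w(t)=\Phi_\tau0$, where $dt=d\tau/L$. As $0<L\le1$ on this trajectory, both times range over $[0,\infty)$.

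Put $r(\tau)=\Phi_\tau0-\tau\bar w$. For any fixed $r$, convexity gives
\[
\frac{d}{d\tau}\|r(\tau)-r\|^2\le2[\Psi(r+\tau\bar w)-\Psi(\Phi_\tau0)]\le2[\Psi(r)-\Psi(\Phi_\tau0)].
\]
The decreasing quantity $\Psi(\Phi_\tau0)$ thus has limit at most $\Psi(r)$ for every $r$, so its limit is $\Psi_*$. Taking $r=0$, and using \eqref{eq:proj}--\eqref{eq:slope} for the right derivative $g(\tau)$, we obtain
\begin{equation}\label{eq:flowbounds}
\|\Phi_\tau0-\tau\bar w\|\le\sqrt{2B\tau},\qquad \|g(\tau)-\bar w\|\le\sqrt{2B/\tau}.
\end{equation}
Finally, $\frac d{dt}\e^{\bar w\cdot w}=\e^{\Psi(w)}\,\bar w\cdot g\in[\e^{-B}\gamma^2,\gamma R]$. Hence
\begin{equation}\label{eq:clock}
\ln(1+t)=\gamma^2\tau+O(1+\sqrt\tau).
\end{equation}
The constant depends only on $B$, an upper bound for $R$ and a positive lower bound for $\gamma$. Equations \eqref{eq:flowbounds} and \eqref{eq:clock} give the asserted estimate for $w_{inv}$.

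\textbf{Convergence of gradient descent.} For the perturbations chosen at step $t$, put $z=y\,w_t\cdot(x+\delta_e)$. The update is
\[
w_{t+1}=w_t+\eta_tg_t,\qquad \eta_t=\eta\,\E|\ell'(z)|,\qquad
g_t=\frac{\E[|\ell'(z)|\,y(x+\delta_e)]}{\E|\ell'(z)|}\in K.
\]
Both losses satisfy $|\ell'(z)|\le\e^{-z}$. By Jensen's inequality, for every $w$,
\[
L(w)\ge\E\big[|\ell'(z)|\,\e^{-(w-w_t)\cdot y(x+\delta_e)}\big]\ge\frac{\eta_t}{\eta}\,\e^{-g_t\cdot(w-w_t)}.
\]
Thus $\omega_t:=F(w_t)-\ln(\eta_t/\eta)$ is nonnegative, and
\begin{equation}\label{eq:inexact}
F(w)\ge F(w_t)-\omega_t-g_t\cdot(w-w_t).
\end{equation}

For the exponential loss, $\omega_t=0$. For the logistic loss, $|\ell'|\ge\ell/(1+\ell)$ and $\ell(z)\ge\e^{-z}/(1+\e^{-z})$. Every positive function $X$ on $\cS$ satisfies $X\le\e^B\E X$, and therefore
\[
\frac1{\E[X/(1+X)]}\le\frac1{\E X}+\e^B.
\]
Apply this to the logistic losses at the chosen perturbations, and then to the exponential losses at a maximizer for $L$. This gives $\eta/\eta_t\le1/L_\ell(w_t)+\e^B\le1/L(w_t)+2\e^B$. For both losses we conclude that
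\begin{equation}\label{eq:omega}
\e^{\omega_t}\le1+2\e^BL(w_t),\qquad \Psi(w_t)-\omega_t\ge-B-\ln3.
\end{equation}
The second inequality follows from the first, from \eqref{eq:coercive} and from $\bar w\cdot w_t\ge0$.

Let $\tau_t=\sum_{i<t}\eta_i$ and $r_t=w_t-\tau_t\bar w$. Expanding the square and using \eqref{eq:inexact} gives, for every $r$,
\begin{equation}\label{eq:fejer}
\|r_{t+1}-r\|^2\le\|r_t-r\|^2+2\eta_t[\Psi(r+\tau_t\bar w)-\Psi(w_t)]+\chi_t,
\qquad \chi_t=2\eta_t\omega_t+R^2\eta_t^2.
\end{equation}
Suppose that $\eta_i\le\bar\eta$ for $i<t$, and set $C_0=2(B+\ln3)+R^2\bar\eta$. With $r=0$, equations \eqref{eq:omega} and \eqref{eq:fejer} yield
\begin{equation}\label{eq:crude}
\|r_t\|^2\le C_0\tau_t,\qquad
F(w_t)\le-\gamma^2\tau_t+R\sqrt{C_0\tau_t}\le-\frac{\gamma^2\tau_t}2+\frac{C_0R^2}{2\gamma^2}.
\end{equation}
For the logistic loss we may take $\bar\eta=\eta$, since $|\ell'|\le1$. For the exponential loss, take $\bar\eta=1$ and $\eta_*=\exp(-C_0R^2/(2\gamma^2))$. If $\eta\le\eta_*$, then \eqref{eq:crude} implies $\eta_t\le1$. By induction, \eqref{eq:crude} holds for all $t$.

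It follows that $\eta_t$ and $\omega_t$ are $O(\e^{-\gamma^2\tau_t/2})$. The increments of $\tau_t$ are bounded, so comparison with $\int_0^\infty\e^{-\gamma^2\tau/2}d\tau$ gives $\sum_t\chi_t<\infty$. Moreover $\tau_t\to\infty$: otherwise $w_t$ would be bounded and $\eta_t$ would be bounded away from zero, a contradiction. Summing \eqref{eq:fejer} now shows that $\liminf\Psi(w_t)\le\Psi(r)$ for every $r$. Thus $\liminf\Psi(w_t)=\Psi_*$.

Fix $\zeta>0$. For large $t$, let $j\le t$ be the last index with $\Psi(w_j)\le\Psi_*+\zeta$. Then $j\to\infty$ as $t\to\infty$. For $j\le i\le t$,
\[
\Psi(r_j+\tau_i\bar w)\le\Psi(w_j)\le\Psi(w_i).
\]
Using $r=r_j$ in \eqref{eq:fejer} gives $\|r_t-r_j\|^2\le\sum_{i\ge j}\chi_i\to0$. Hence
\[
\Psi(w_t)\le\Psi(w_j)+R\|r_t-r_j\|\le\Psi_*+\zeta+o(1).
\]
This proves $\Psi(w_t)\to\Psi_*$.

To recover the original time, put $\rho_t=\bar w\cdot w_t$. Since $\Psi(w_t)$ and $\omega_t$ are bounded, $\eta_t$ and $L(w_t)$ are $\Theta(\e^{-\rho_t})$. The increments $\rho_{t+1}-\rho_t\in[\gamma^2\eta_t,\gamma R\eta_t]$ are bounded, so $\e^{\rho_{t+1}}-\e^{\rho_t}=\Theta(1)$. Therefore
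\begin{equation}\label{eq:steps}
\rho_t=\ln t+O(1),\qquad \eta_t=\Theta(1/t),\qquad \omega_t=O(1/t).
\end{equation}
Together with $\|r_t\|^2\le C_0\tau_t$, this gives the estimate for $w_{inv}$.

\textbf{Identification of the limit.} Write $A_{e,y}=I_y(u)G_{e,y}(v)$. The loss of domain $e$ is $\sum_yA_{e,y}\e^{-y\delta_e\cdot w}$. It is convex in $\delta_e\cdot w\in[-h(w),h(w)]$, and both endpoints are attainable. Hence
\begin{equation}\label{eq:closed}
L(w)=\sum_e\Big[\e^{h(w)}\max_yA_{e,y}+\e^{-h(w)}\min_yA_{e,y}\Big].
\end{equation}
Put $a(u)=\frac12\ln(I_{+1}(u)/I_{-1}(u))$ and
\[
\tilde\Psi(u,v)=h(u,0)+\bar u\cdot u+\ln\sum_e\max_yA_{e,y}=f_0(u)+H(a(u),v).
\]
By \eqref{eq:closed},
\begin{equation}\label{eq:gap}
0\le\Psi(w)-\tilde\Psi(w)-[h(w)-h(u,0)]\le\e^{-2h(w)}.
\end{equation}
Every training point satisfies $y\bar w\cdot x\ge\gamma^2+h(\bar w)$. By subadditivity of $h$, the function $\tilde\Psi$ is therefore nonincreasing in the direction $\bar w$.

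Every maximizer of $\delta\cdot\bar w$ over $\Delta$ has $\delta_{sp}=0$. Otherwise, since $q<\infty$, the vector $(\delta_{inv},0)$ would have $\ell_q$ norm less than $\epsilon$ and the same positive inner product with $\bar w$, and we could enlarge it within $\Delta$. Now let $\delta^\rho$ maximize $\delta\cdot(w+\rho\bar w)$. As $\rho\to\infty$, all its accumulation points maximize $\delta\cdot\bar w$. Thus
\[
0\le h(u+\rho\bar u,v)-h(u+\rho\bar u,0)\le\delta^\rho_{sp}\cdot v\to0.
\]
By \eqref{eq:gap}, the nonnegative difference $\Psi-\tilde\Psi$ tends to zero along $w+\rho\bar w$. Monotonicity of $\tilde\Psi$ along this ray gives $\inf_u\Psi(u,v)=\inf_u\tilde\Psi(u,v)$.

For fixed $v$, the function $H(a,v)$ is convex in $a$ and equals $|a|+O(1)$. Hence $\Gamma(\cdot,v)$ is finite, concave and upper semicontinuous on $[-1,1]$, and convex conjugacy gives $H(a,v)=\max_{|n|\le1}[na+\Gamma(n,v)]$. Since $f_0(u)+na(u)=f_n(u)$ is convex in $u$, the minimax theorem yields
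\[
\inf_u\tilde\Psi(u,v)=\max_{|n|\le1}\big[\Gamma(n,v)+\inf_uf_n(u)\big].
\]
A log-sum-exp differs from its largest exponent by a bounded amount. Therefore
\[
f_n(u)=\max_{z:\,(n,z)\in\hat K}u\cdot(\bar u-z)+O(1)
\]
uniformly in $u$. By separation, $f_n$ is bounded below exactly when $n\in J$. This proves $\inf_u\Psi(u,v)=\psi(v)$.

It follows that $\psi$ is finite and convex, and it is coercive by \eqref{eq:coercive}. Since
\[
\min\psi\le\psi(w_{sp}(t))\le\Psi(w(t))\to\Psi_*=\min\psi,
\]
part (i) follows. Part (ii) is immediate for regular data. For symmetric data it follows from $a(u)\equiv0$.

For ERM and sample-wise AT, $L=\e^{h}\sum_{e,y}A_{e,y}$. With $\sum_y$ in place of $\max_y$, we have $\Psi-\tilde\Psi=h(w)-h(u,0)$, which vanishes for ERM. The same argument applies.

\textbf{Uniqueness of the limit.} Suppose that the cell covariances are nonsingular, and fix a closed ball $U\subset\R^{d_{sp}}$. For some $c>0$, all the functions $\ln G_{e,y}(v)-c\|v\|^2$ of nonempty cells are convex on $U$. Sums and maxima preserve log-convexity, so $\Psi(u,v)-c\|v\|^2$ is convex on $\R^{d_{inv}}\times U$. Hence $\psi$ is strongly convex on $U$, and $V$ is a single point. The limit of $\cR(t)\ln t$ follows from (i), because $|\hat u\cdot x_{inv}|\ge\gamma>0$. \qed

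\medskip
\textbf{Almost all data are regular.} Fix the labels $y_i$ and the set $\Delta$, and let the signed invariant points $z_i=y_ix_{inv,i}$ vary. The margin is
\[
\gamma(z)=\min_{\alpha,\delta}\Big\|\sum_i\alpha_iz_i+\delta_{inv}\Big\|,
\]
where $\alpha$ is a probability vector and $\delta\in\conv\Delta$. This function is Lipschitz, so it is differentiable almost everywhere by Rademacher's theorem. At a point of differentiability with $\gamma>0$, each minimizing pair $(\alpha,\delta)$ gives a smooth upper bound that touches $\gamma$. Thus $\nabla_{z_i}\gamma=\alpha_i\hat u$. This determines $\alpha$, and $J=\{\sum_i\alpha_iy_i\}$.

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\textbf{Proof of (i), (ii) and the comparison.} By (A4), $G_{e,y}(0)=\pi_e$. Thus $H(a,0)=|a|$, and both terms of every maximum in $H$ are active at $(0,0)$. Combining their gradients with weights $(1+ys_e)/2$ gives
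\[
\partial H(0,0)=\Big\{\Big(\sum_e\pi_es_e,\ -\mu-\sum_e\pi_es_eb_e\Big):\|s\|_\infty\le1\Big\}.
\]
For regular data, $a=0$ minimizes $H(a,0)-\nu a$. Hence $0\in V$ exactly when $(0,0)$ minimizes $H(a,v)-\nu a$. This means $(\nu,0)\in\partial H(0,0)$, or equivalently $\theta\le1$. For symmetric data, $0\in V$ exactly when $\mu+\sum_e\pi_es_eb_e=0$ for some $\|s\|_\infty\le1$. Since $J=[-1,1]$, this is again $\theta\le1$. Parts (i) and (ii) now follow from Theorem~\ref{thm:limit} and the compactness of $V$.

For the baselines, put $\bar G_y=\sum_eG_{e,y}$. Up to a constant, $\psi$ equals $\sum_y\frac{1+\nu y}2\ln\bar G_y$ for regular data, as one sees by translating $a$ in \eqref{eq:H}. For symmetric data it equals $\ln\sum_y\bar G_y$ up to a constant. In both cases $\nabla\psi(0)=-(\mu+\nu\bar b)$, which proves the comparison.

\medskip
Part (iii) rests on the following inequality.

\begin{lemma}\label{lem:key}
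Assume (A1) and (A4). Let $w=(u,v)\ne0$, $a=a(u)$ and $g\in-\partial F(w)$. There is $n$ with $(n,g_{inv})\in\hat K$ such that, whenever $\|s\|_\infty\le\tanh h(w)$,
\begin{equation}\label{eq:key}
na-g_{sp}\cdot v\ \ge\ -\mu\cdot v+\sum_e\pi_es_e(a-b_e\cdot v).
\end{equation}
\end{lemma}

\begin{proof}
The assertion is preserved under convex combinations of $(n,g)$. By Danskin's theorem, it suffices to consider one maximizing tuple $(\delta_e)$. Let $\lambda$ be the distribution obtained by weighting $\cS$ by $\e^{-yw\cdot(x+\delta_e)}$ and normalizing. Then $g=\E_\lambda[y(x+\delta_e)]$. Take $n=\E_\lambda y$, so that $(n,g_{inv})\in\hat K$.

Write $h=h(w)>0$. The loss of a domain is strictly convex in $\delta_e\cdot w$. Hence $\delta_e\cdot w=-c_eh$ for a sign $c_e$ with $A_{e,c_e}\ge A_{e,-c_e}$. If $\lambda_{e,y}$ denotes the mass of a cell, then
\[
c_e(\lambda_{e,+1}-\lambda_{e,-1})\ge0,\qquad
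-c_e\,\delta_{e,sp}\cdot v=h+c_e\,\delta_{e,inv}\cdot u\ge h-h(u,0)\ge0.
\]
Multiplying these inequalities and summing over $e$ gives $\E_\lambda[y\,\delta_{e,sp}\cdot v]\le0$. Therefore
\begin{equation}\label{eq:sign}
g_{sp}\cdot v\le\E_\lambda[yx_{sp}]\cdot v.
\end{equation}

With $h$ and the $c_e$ held fixed, define the convex function
\[
\Lambda(a',v')=\ln\sum_{e,y}\frac{1+yc_e\tanh h}{2}\,\e^{ya'}G_{e,y}(v').
\]
We have $\Lambda(0,0)=0$. Since $(1+yc_e\tanh h)/2=\e^{yc_eh}/(2\cosh h)$, we also have $\nabla\Lambda(a,v)=(n,-\E_\lambda[yx_{sp}])$. Convexity and \eqref{eq:sign} give $na-g_{sp}\cdot v\ge\Lambda(a,v)$.

The sign $c_e$ selects the larger of the two numbers $\e^{ya}G_{e,y}(v)$. Thus, for $\|s\|_\infty\le\tanh h$,
\begin{align*}
\Lambda(a,v)&\ge\ln\sum_{e,y}\pi_e\frac{1+ys_e}2\,\E\big[\e^{y(a-v\cdot x_{sp})}\mid e,y\big]\\
&\ge\sum_{e,y}\pi_e\frac{1+ys_e}2\,y\big(a-v\cdot\E[x_{sp}\mid e,y]\big),
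\end{align*}
by Jensen's inequality. The last expression is the right side of \eqref{eq:key}.
\end{proof}

\textbf{Points of nearly minimal slope have no spurious weight.} Because the backgrounds span, there is $\kappa>0$ with
\[
\sum_e\pi_e|a-b_e\cdot v|\ge\kappa(|a|+\|v\|).
\]
For symmetric data we need this only for $a=0$, since $a(u)\equiv0$. Let $s^*$ solve \eqref{eq:theta}. If $\tanh h(w)>\theta$, apply Lemma~\ref{lem:key} with
\[
s_e=s_e^*+(\tanh h(w)-\theta)\sgn(a-b_e\cdot v).
\]
The signal $\mu$ and the terms involving $s^*$ together contribute $\nu a$ to the right side of \eqref{eq:key}. In both cases we obtain
\begin{equation}\label{eq:sharp}
\dist(n,J)\,|a|+\|g_{sp}\|\,\|v\|\ \ge\ \kappa(\tanh h(w)-\theta)(|a|+\|v\|).
\end{equation}

Take $g$ to be the element of $-\partial F(w)$ of minimum norm. As $\sigma(w)\to\gamma$, equation \eqref{eq:proj} gives $g\to(\bar u,0)$, uniformly in $w$. Compactness of $\hat K$ then gives $\dist(n,J)\to0$. Choose $\zeta>0$ so that $\sigma(w)\le\gamma+\zeta$ makes both $\|g_{sp}\|$ and $\dist(n,J)$ smaller than $\kappa(1-\theta)/2$. By \eqref{eq:sharp},
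\begin{equation}\label{eq:identify}
\tanh h(w)\ge\frac{1+\theta}2\quad\text{and}\quad\sigma(w)\le\gamma+\zeta\qquad\Longrightarrow\qquad w_{sp}=0.
\end{equation}

\textbf{Proof of (iii) for gradient flow.} By \eqref{eq:slope} and \eqref{eq:flowbounds}, $\sigma(w(t))\to\gamma$ and $h(w(t))\to\infty$. Hence \eqref{eq:identify} applies at every sufficiently large time.

\textbf{Proof of (iii) for gradient descent.} The slope at the iterates need not converge. We construct a point within $O(1/t)$ of $w_t$ to which \eqref{eq:identify} applies.

Let $t/2\le j<j'\le t$. Compare $X(\tau)=\Phi_{\tau-\tau_j}w_j$ with the interpolation $W(\tau)=w_i+(\tau-\tau_i)g_i$ on $[\tau_i,\tau_{i+1}]$. Adding \eqref{eq:inexact} to the subgradient inequality at $X$ gives $(\dot X-g_i)\cdot(X-w_i)\le\omega_i$. Therefore
\[
\frac12\frac d{d\tau}\|X-W\|^2\le\omega_i+2R^2\eta_i.
\]
By \eqref{eq:steps}, there are $c,C>0$, independent of $j,j',t$, such that
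\begin{equation}\label{eq:track}
\|\Phi_{\tau_{j'}-\tau_j}w_j-w_{j'}\|\le\frac{C\sqrt{j'-j}}t,\qquad \tau_{j'}-\tau_j\ge\frac{c(j'-j)}t.
\end{equation}

Fix a positive integer $N$. For large $t$, choose $M$ with $t/4<N2^M\le t/2$, and put $j_k=t-N2^k$ for $0\le k\le M$. Define
\[
X_k=\Phi_{\tau_{j_k}-\tau_{j_{k+1}}}w_{j_{k+1}}\qquad(0\le k<M).
\]
The flow defining $X_{M-1}$ runs for time at least $c/8$. Since $\Psi(w_{j_M})\to\Psi_*$, equation \eqref{eq:slope} gives $\sigma(X_{M-1})\le\gamma+o(1)$. For $k\le M-2$, the estimate \eqref{eq:brezis} and \eqref{eq:track} give
\[
\sigma(X_k)\le\sigma(X_{k+1})+\frac{\|X_{k+1}-w_{j_{k+1}}\|}{\tau_{j_k}-\tau_{j_{k+1}}}
\le\sigma(X_{k+1})+\frac{\sqrt2\,C}{c\sqrt{N2^k}}.
\]
Summing, we find $\sigma(X_0)\le\gamma+5C/(c\sqrt N)+o(1)$. Choose $N$ so that $5C/(c\sqrt N)<\zeta$.

For this fixed $N$, equations \eqref{eq:track} and \eqref{eq:steps} give $\|X_0-w_t\|=O(1/t)$. In particular, $h(X_0)\to\infty$. By \eqref{eq:identify}, the spurious part of $X_0$ is zero for all large $t$. Thus $\|w_{sp}(t)\|=O(1/t)$, and Theorem~\ref{thm:limit} gives the bound on $\cR(t)$. \qed

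\medskip
\textbf{The order $1/t$ is attained.} In (iii), use gradient descent with the exponential loss. Suppose that $\mu+\sum_e\pi_ec_eb_e\ne0$ for every $(c_e)\in\{\pm1\}^m$, which excludes finitely many $\mu$. We have $w_{sp}(t)\to0$ and $h(w_t)\to\infty$. Also $w_t/\|w_t\|\to(\hat u,0)$, so the spurious parts of the optimal perturbations tend to zero, as in Appendix~\ref{app:limit}. With the signs $c_e$ of Lemma~\ref{lem:key} at step $t$, it follows that $\lambda_{e,c_e}\to\pi_e$ and
\[
g_{t,sp}=\mu+\sum_e\pi_ec_eb_e+o(1).
\]
Hence $\|w_{sp}(t+1)-w_{sp}(t)\|=\Theta(1/t)$, and $\limsup t\|w_{sp}(t)\|>0$.

\textbf{The case $q=\infty$.} The proof of (iii) uses only the convergence estimates and Lemma~\ref{lem:key}, so it remains valid for $q=\infty$. For MAT and sample-wise AT with the $\ell_\infty$ ball, $h(u,v)-h(u,0)=\epsilon\|v\|_1$. The proof of Theorem~\ref{thm:limit} then gives the same conclusions with $\epsilon\|v\|_1$ added to $\psi$.

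\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

\textbf{Uniform estimates.} As $\epsilon\to0$, the sets $K$ and $\hat K$ converge in Hausdorff distance to their clean counterparts, and $\bar w\to\bar w_0$. In particular, \eqref{eq:clock} holds uniformly for small $\epsilon$. Fix $c>0$. By \eqref{eq:flowbounds}, uniformly over $\tau\ge c/\epsilon$,
\begin{equation}\label{eq:uniform}
h(\Phi_\tau0)=\epsilon\tau\,\big(h_1(\bar w_0)+o(1)\big),\qquad g(\tau)\to\bar w_0.
\end{equation}
By compactness, any $n$ with $(n,g_{inv}(\tau))\in\hat K$ satisfies $\dist(n,J_0)\to0$, also uniformly. Put
\[
c_*=\frac{\artanh\theta_0}{h_1(\bar w_0)}.
\]
We have $c_*>0$, since $\theta_0=0$ would imply $\mu=0$ and $\nu_0=0$. Let $\tau_\epsilon$ be the removal time measured in the time $\tau$.

\textbf{Proof of the upper bound.} Let $c>c_*$. Lemma~\ref{lem:key} allows any $s$ in the stated cube, so we may derive \eqref{eq:sharp} from a solution of the clean linear program. This gives \eqref{eq:sharp} with $J_0$ and $\theta_0$. For small $\epsilon$ and all $\tau\ge c/\epsilon$, the factor $\tanh h-\theta_0$ is bounded below by a positive constant. Both $\dist(n,J_0)$ and $\|g_{sp}\|$ tend uniformly to zero. Hence $v=0$ at all these times, and $\limsup\epsilon\tau_\epsilon\le c_*$.

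\textbf{Proof of the lower bound.} Let $0<c<c_*$, and suppose that $\tau_\epsilon\le c/\epsilon$ along a sequence $\epsilon\to0$. At $\tau=c/\epsilon$, both $v$ and its right derivative $g_{sp}$ vanish.

When $v=0$, the distribution $\lambda$ associated with a maximizing tuple in Lemma~\ref{lem:key} has
\[
\lambda_{e,y}=\pi_e\frac{1+ys_e}2,\qquad s_e=\tanh(a+c_eh),
\]
and it leaves the law of $x_{sp}$ in each cell unchanged. If $a=0$, then $\|s\|_\infty\le\tanh h$. If $a\ne0$, then $c_e=\sgn a$ for all $e$, so all the $s_e$ are equal. Each alternative is preserved under convex combinations at the given $w$. Thus the velocity $g$ has a vector $s\in[-1,1]^m$ of one of these two kinds with
\[
0=g_{sp}=\mu+\sum_e\pi_es_eb_e+O(\epsilon),\qquad \Big(\sum_e\pi_es_e,\ g_{inv}\Big)\in\hat K.
\]
Pass to a subsequence on which the same alternative holds and $s$ converges. By the uniform estimates, its limit is feasible for the clean linear program.

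In the first alternative, the limit has norm at most $\tanh(c\,h_1(\bar w_0))<\theta_0$, which is impossible. The second alternative can occur only for regular data. Then every coordinate of the limit equals $\nu_0$, so $\mu+\nu_0\bar b=0$, contrary to the hypothesis.

Therefore $\epsilon\tau_\epsilon\to c_*$. By \eqref{eq:clock},
\[
\epsilon\ln T_\epsilon\to\gamma_0^2c_*=\frac{\gamma_0\artanh\theta_0}{h_1(\hat u_0,0)}.
\]
This completes the proof. \qed

\section{Detailed Statements of the Cited Results}\label{app:cited}

\textbf{Subgradient flow} \citep[Theorems 3.1 and 3.2]{brezis}. Let $F:\R^d\to\R$ be convex, and put $\sigma(w)=\dist(0,\partial F(w))$. For each $w$ there is a unique Lipschitz curve $\tau\mapsto\Phi_\tau w$ that starts at $w$ and has derivative in $-\partial F(\Phi_\tau w)$ almost everywhere. Its right derivative exists at every time and is the element of minimum norm of this set. The function $\sigma(\Phi_\tau w)$ is nonincreasing, and $\frac d{d\tau}F(\Phi_\tau w)=-\sigma(\Phi_\tau w)^2$ almost everywhere. For all $w,w'$ and $\tau>0$,
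\begin{equation}\label{eq:brezis}
\sigma(\Phi_\tau w)\le\sigma(w')+\frac{\|w-w'\|}{\tau}.
\end{equation}

\textbf{Danskin's theorem.} Let $D$ be compact. Suppose that $f(w,\delta)$ is convex and differentiable in $w\in\R^d$, and that $f$ and $\nabla_wf$ are jointly continuous. The subdifferential of $\max_{\delta\in D}f(\cdot,\delta)$ at $w$ is the convex hull of the gradients $\nabla_wf(w,\delta)$ over the maximizers $\delta$.

\textbf{Minimax theorem} \citep{sion}. Let $f:\R^d\times[-1,1]\to\R$ be convex and continuous in its first argument, and concave and upper semicontinuous in its second. Then $\inf_u\max_nf(u,n)=\max_n\inf_uf(u,n)$.

\end{document}
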